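# A Short Proof of the Convergence of a Stochastic Approximation of Generalized Canonical Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Monnez (2008) estimates the factors of a generalized canonical correlation analysis by a Krasulina-type process and proves its almost sure convergence on an explicit event. We give a short self-contained proof of this theorem, for the same process and the same event. The observations are i.i.d., with fourth order moments and no affine relation between their components. The steps may be any non-increasing positive sequence with $\sum a_n=\infty$ and $\sum a_n^{3/2}<\infty$, and the eigenvalues need not be distinct.

---

**Key Words and Phrases:** Stochastic approximation, Canonical correlation analysis, Krasulina process

**AMS Subject Classifications. Primary:** 62L20; **Secondary:** 62H20.

## 1 Introduction

Consider the sequential estimation of the factors of the generalized canonical correlation analysis (gCCA) of Carroll (1968). Monnez (2008) couples recursive linear regressions with a process derived from that of Krasulina (1970). His main result, Theorem 4, gives the convergence of the estimates to eigenvectors on an event defined by certain random series. Its proof uses the lemma of Robbins and Siegmund (1971), two lemmas on rates of convergence from Monnez (1992), and a general theorem whose proof is given in two articles of Bouamaine and Monnez (1997, 1998).

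We prove the whole theorem without these results. A single inequality for real sequences is used twice. For the regressions, it is applied to $(\text{mean square error}+a_n)^{1/2}$ and gives the required summability directly, with no martingale theorem and no rate of convergence. For the factors, it is applied after a rescaling which turns the nonlinear recursion into a linear one with a summable error. The only limit theorem of probability needed is the strong law of large numbers. Two assumptions of the original theorem also disappear: the eigenvalues may coincide, and for $a_n=a/n$ no lower bound on $a>0$ is required.

Section 2 recalls gCCA, Section 3 treats the regressions and Section 4 the factors. Throughout, $A'$ is the transpose of $A$, $|A|$ is its Euclidean (Hilbert-Schmidt) norm, linear forms on $\mathbb R^p$ are written as column vectors, and *a.s.* stands for almost surely.

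## 2 The factors of a generalized canonical correlation analysis

Let $Z$ be a random vector in $\mathbb R^p$, split into subvectors $Z^1,\dots,Z^q$ of dimensions $m_1,\dots,m_q$. Suppose:

(H1) *The components of $Z$ satisfy no affine relation.*

(H2) $E|Z|^4<\infty$.

Let $C$ be the covariance matrix of $Z$, with blocks $C^{ik}$, and put $C^k=C^{kk}$. By H1, $C$ is positive definite. Define
$$G=\operatorname{diag}(C^1,\dots,C^q),\qquad B=G^{-1}C .$$
The matrix $G$ is written $M^{-1}$ in Monnez (2008). The block $(i,k)$ of $B$ is $(C^i)^{-1}C^{ik}$.

Equip $\mathbb R^p$ with the inner product $\langle x,y\rangle=x'Gy$ and its norm $\|\cdot\|$. Since $\langle Bx,y\rangle=x'Cy$, the operator $B$ is self-adjoint. Let $\lambda_1\ge\dots\ge\lambda_p$ be its eigenvalues and $V^1,\dots,V^p$ a corresponding orthonormal basis of eigenvectors. The $l$th general factor of gCCA is a suitably normed eigenvector for $\lambda_l$ (Monnez, 2008, Theorem 1). This motivates the problem and plays no part in the proofs.

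## 3 Recursive estimation of a regression matrix

### 3.1 Lemma

The following is the deterministic case of the lemma of Robbins and Siegmund (1971).

**Lemma 1** *Let $x_n,b_n,c_n\ge0$ satisfy $\sum c_n<\infty$ and*
$$x_{n+1}\le(1-b_n)x_n+c_n\qquad(n\ge N).$$
*Then $\sum b_nx_n<\infty$. If moreover $\sum b_n=\infty$, then $x_n\to0$.*

**Proof.** For $n\ge N$, the sequence $x_n+\sum_{N\le m<n}b_mx_m+\sum_{m\ge n}c_m$ is non-negative and non-increasing. Hence $\sum b_nx_n<\infty$ and $(x_n)$ converges. A positive limit would force $\sum b_n<\infty$. ■

### 3.2 Summability of the errors

Let $R$ and $S$ be random vectors with fourth order moments, such that $H=E[RR']$ is positive definite. Let $A$ be the solution of $E[R(R'A-S')]=0$. Given an i.i.d. sample $((R_n,S_n))$ of $(R,S)$ and a matrix $A_1$ independent of it, define
$$A_{n+1}=A_n-a_nR_n(R_n'A_n-S_n').\tag{1}$$
Suppose:

(H3) *$(a_n)$ is positive and non-increasing, $\sum a_n=\infty$ and $\sum a_n^{3/2}<\infty$.*

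This holds for $a_n=a/n^\alpha$ with any $a>0$ and $2/3<\alpha\le1$. It therefore covers all the steps allowed by assumption H3'' of Monnez (2008).

**Proposition 2** *In this setting, under H3, $\sum a_n|A_n-A|<\infty$ a.s.*

**Proof.** By conditioning, we may take $A_1$ non-random. Put $D_n=A_n-A$ and $W_n=R_n(R_n'A-S_n')$, so that
$$D_{n+1}=D_n-a_n(R_nR_n'D_n+W_n).$$
The pair $(R_n,W_n)$ is independent of $D_n$, and $W_n$ is centered and square integrable. Let $v_n=E|D_n|^2$ and let $\mu>0$ be the smallest eigenvalue of $H$. Expanding the square shows inductively that $v_n$ is finite and that, for a constant $K$,
$$v_{n+1}\le v_n-2\mu a_nv_n+Ka_n^2(v_n+1).$$
For large $n$ we have $Ka_n\le\mu$, hence $v_{n+1}-v_n\le-\mu a_nv_n+Ka_n^2$.

Now set $t_n=(v_n+a_n)^{1/2}$. As $a_{n+1}\le a_n$,
$$t_{n+1}^2-t_n^2\le-\mu a_nt_n^2+(K+\mu)a_n^2 .$$
Using $2t_n(t_{n+1}-t_n)\le t_{n+1}^2-t_n^2$ and $t_n\ge a_n^{1/2}$, we get
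$$t_{n+1}\le\Bigl(1-\frac\mu2a_n\Bigr)t_n+\frac{K+\mu}2\,a_n^{3/2}.$$
Lemma 1 gives $\sum a_nt_n<\infty$. Since $E|D_n|\le t_n$, the sum $\sum a_n|D_n|$ has finite expectation. ■

## 4 Recursive estimation of the general factors

### 4.1 The process

Let $(Z_n)$ be an i.i.d. sample of $Z$. Let $M_n$ be the block diagonal matrix with blocks
$$M_n^k=\frac1n\sum_{i=1}^nZ_i^k(Z_i^k)'-\overline Z_n^k(\overline Z_n^k)',\qquad \overline Z_n^k=\frac1n\sum_{i=1}^nZ_i^k .$$
For $i\ne k$, run the recursion (1) with
$$R=\begin{pmatrix}Z^i\\1\end{pmatrix},\qquad S=Z^k,$$
and let $B_n^{ik}$ consist of the first $m_i$ rows of the $n$th iterate. Let $B_n$ be the matrix with these off-diagonal blocks and with identity diagonal blocks.

Fix $r\le p$. For $l=1,\dots,r$, the process of Monnez (2008) is
$$Y_{n+1}^l=X_n^l+a_n\bigl(B_n-F_n(X_n^l)I\bigr)X_n^l,\qquad F_n(x)=\frac{(B_nx)'M_{n-1}x}{x'M_{n-1}x},$$
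where $(X_{n+1}^1,\dots,X_{n+1}^r)$ is the Gram-Schmidt orthogonalization of $(Y_{n+1}^1,\dots,Y_{n+1}^r)$ for $M_n$. Thus $X_{n+1}^l$ is $Y_{n+1}^l$ minus a linear combination of $Y_{n+1}^1,\dots,Y_{n+1}^{l-1}$.

We keep the conventions implicit in the original statement. Initial values are independent of the sample. The vectors $X_n^1,\dots,X_n^r$ are linearly independent for every $n$, as the definition of the series (3) below requires. During the a.s. finitely many steps at which $M_{n-1}$ or $M_n$ is undefined or singular, any rule preserving this independence may be used, since the proof needs the recursion only for large $n$.

### 4.2 The convergence event and the principle of the proof

For $1\le j\le r$, give the exterior power $\bigwedge^j\mathbb R^p$ the inner product
$$\langle x^1\wedge\dots\wedge x^j,\;y^1\wedge\dots\wedge y^j\rangle=\det\bigl(\langle x^k,y^l\rangle\bigr)_{k,l\le j},$$
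and define the operator
$$T_j(x^1\wedge\dots\wedge x^j)=\sum_{l=1}^jx^1\wedge\dots\wedge Bx^l\wedge\dots\wedge x^j .$$
The products $V^{i_1}\wedge\dots\wedge V^{i_j}$, $i_1<\dots<i_j$, form an orthonormal basis of eigenvectors of $T_j$, with eigenvalues $\lambda_{i_1}+\dots+\lambda_{i_j}$. So $T_j$ is self-adjoint and its greatest eigenvalue is $\Lambda_j=\lambda_1+\dots+\lambda_j$. Let $P_j$ be the orthogonal projection onto the corresponding eigenspace. The Rayleigh quotient $h_j(w)=\langle T_jw,w\rangle/\|w\|^2$ is bounded and at most $\Lambda_j$.

Put ${}^jX_n=X_n^1\wedge\dots\wedge X_n^j$ and
$$e_n^j={}^jX_{n+1}-{}^jX_n-a_n\bigl(T_j-h_j({}^jX_n)I\bigr)\,{}^jX_n,\tag{2}$$
$$\Delta_{nj}=1+a_n\bigl(\Lambda_j-h_j({}^jX_n)\bigr)\ge1 .$$
The series and the events of Monnez (2008), where $T_j$ and $\Lambda_j$ are written ${}^{j1}B$ and $\lambda_{1j}$, are
$$Q^j={}^jX_1+\sum_{n=1}^\infty\frac{e_n^j}{\Delta_{1j}\cdots\Delta_{nj}},\qquad {}^jE=\{P_jQ^j\ne0\}.\tag{3}$$

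The principle is that dividing ${}^jX_n$ by $\Delta_{1j}\cdots\Delta_{n-1,j}$ leaves a recursion which is diagonal in a fixed basis, up to a summable error. Its limit is $P_jQ^j$, and can be read off one coordinate at a time.

Several ingredients are borrowed. The exterior powers, the series $Q^j$, and the plan of treating ${}^jX_n$ before $X_n^l$ are due to Bouamaine and Monnez (1997, 1998). We know these two articles only through the outline in Monnez (2008, Section 4.2), so individual computations below may have counterparts there. Controlling the norm by the orthogonality of the increment goes back to Krasulina. Division by a product that cancels the leading eigenvalue is used for Oja-type processes by Duflo (1997) and by Monnez and Skiredj (2021). Step 4 below is an elementary case of the asymptotics of perturbed linear difference equations (Benzaid and Lutz, 1987). Pham, Rinaldo and Sarkar (2026) also use exterior powers, to obtain finite-sample bounds for Oja's algorithm with a known metric. No result of these works is assumed here.

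### 4.3 Convergence theorem

**Theorem 3** *Assume H1, H2, H3, and let the process be as in Section 4.1. Then, for $l=1,\dots,r$:*

*(a) the series $Q^l$ converges absolutely a.s.;*

*(b) a.s. on $\bigcap_{j=1}^l{}^jE$, the sequence $X_n^l$ converges to a random vector $X^l\ne0$ such that $BX^l=\lambda_lX^l$.*

This contains Theorem 4 of Monnez (2008), which assumes H3'' and, for (b), $\lambda_1>\dots>\lambda_r$.

**Proof.** For $n\ge2$, put
$$\delta_n=|M_{n-1}-G|,\qquad \varepsilon_n=a_n\bigl(a_n+\delta_n+|B_n-B|\bigr).$$

*Step 1. Almost surely,*
$$\delta_n\to0\quad\text{and}\quad\sum\varepsilon_n<\infty.\tag{4}$$

In the regression of Section 4.1 with indices $(i,k)$, the matrix $E[RR']$ is positive definite by H1. The residual
$$(Z^k-EZ^k)'-(Z^i-EZ^i)'(C^i)^{-1}C^{ik}$$
is centered and uncorrelated with $Z^i$. Hence the first $m_i$ rows of $A$ form $(C^i)^{-1}C^{ik}$, and Proposition 2 gives $\sum a_n|B_n-B|<\infty$ a.s.

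Since $M_n$ is invariant under translation of the data, we may study it with $EZ=0$. Then
$$M_n^k-C^k=\frac1n\sum_{i=1}^n\bigl(Z_i^k(Z_i^k)'-C^k\bigr)-\overline Z_n^k(\overline Z_n^k)'.$$
This tends to $0$ a.s. by the strong law of large numbers. By H2, the first term is $O(n^{-1/2})$ in $L^2$ and the second is $O(n^{-1})$ in $L^1$. So $E\delta_n=O(n^{-1/2})$. By Hölder's inequality,
$$\sum a_nn^{-1/2}\le\Bigl(\sum a_n^{3/2}\Bigr)^{2/3}\Bigl(\sum n^{-3/2}\Bigr)^{1/3}<\infty,$$
and therefore $\sum a_n\delta_n<\infty$ a.s. Finally $\sum a_n^2<\infty$ by H3. This proves (4).

The rest of the proof is deterministic. Fix an outcome satisfying (4); the constants in $O(\cdot)$, taken as $n\to\infty$, may depend on it. In Steps 2 to 4 we also fix $j$, drop it from the notation, and write $w_n={}^jX_n$ and $h_n=h_j(w_n)$.

*Step 2. With $\kappa_n=\prod_{l\le j}\|X_n^l\|$, we have*
$$\|w_n\|/\kappa_n\to1\quad\text{and}\quad\|e_n\|=O(\varepsilon_n\|w_n\|).\tag{5}$$

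Let $u^l=X_n^l/\|X_n^l\|$, $f^l=\langle Bu^l,u^l\rangle$ and $u=u^1\wedge\dots\wedge u^j=w_n/\kappa_n$. The $u^l$ are orthogonal for $M_{n-1}$, so their Gram matrix for $G$ is $I+O(\delta_n)$. Hence, for bounded $y$,
$$\langle u^1\wedge\dots\wedge u^{l-1}\wedge y\wedge u^{l+1}\wedge\dots\wedge u^j,\;u\rangle=\langle y,u^l\rangle+O(\delta_n).$$
Indeed, all rows of this determinant but the $l$th are those of $I$ up to $O(\delta_n)$. Taking $y=u^l$ gives $\|u\|^2=1+O(\delta_n)$, which is the first assertion. Taking $y=Bu^l$ and summing over $l$ then gives
$$h_n=\sum_{l\le j}f^l+O(\delta_n).\tag{6}$$

Next, $F_n(X_n^l)=F_n(u^l)=f^l+O(\delta_n+|B_n-B|)$, so
$$Y_{n+1}^l/\|X_n^l\|=u^l+a_n(B-f^lI)u^l+O(\varepsilon_n).$$
Orthogonalization does not change the exterior product, that is, $w_{n+1}=Y_{n+1}^1\wedge\dots\wedge Y_{n+1}^j$. Expanding this product, and using $a_n^2\le\varepsilon_n\to0$, we obtain
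$$w_{n+1}/\kappa_n=u+a_n\Bigl(T-\sum_{l\le j}f^lI\Bigr)u+O(\varepsilon_n).$$
Together with (2) and (6), this gives $\|e_n\|=O(\varepsilon_n\kappa_n)$, and (5) follows.

*Step 3. The norm $\|w_n\|$ has a limit $\rho\in(0,\infty)$, and $\sum\|e_n\|<\infty$.*

The vector $(T-h_nI)w_n$ is orthogonal to $w_n$ and has norm $O(\|w_n\|)$. By Pythagoras' theorem,
$$\|w_n+a_n(T-h_nI)w_n\|=\|w_n\|\bigl(1+O(a_n^2)\bigr).$$
Thus (2) and (5) give $\|w_{n+1}\|/\|w_n\|=1+O(\varepsilon_n)$. The logarithms of these ratios are summable, so $\|w_n\|$ has a finite positive limit. By (4) and (5), $\sum\|e_n\|<\infty$. As $\Delta_n\ge1$, assertion (a) follows.

*Step 4. If $PQ\ne0$, then $w_n\to\rho\,PQ/\|PQ\|$.*

Let $\pi_n=\Delta_1\cdots\Delta_{n-1}\ge1$, with $\pi_1=1$, and $z_n=w_n/\pi_n$. Since
$$I+a_n(T-h_nI)=\Delta_nI-a_n(\Lambda I-T),$$
equation (2) becomes, for every $n\ge1$,
$$z_{n+1}=z_n-\frac{a_n}{\Delta_n}(\Lambda I-T)z_n+\frac{e_n}{\pi_{n+1}}.\tag{7}$$
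Let $v$ be a unit eigenvector of $T$ with eigenvalue $\tau$.

If $\tau=\Lambda$, the middle term of (7) is orthogonal to $v$. Summing (7) gives $\langle z_n,v\rangle\to\langle Q,v\rangle$.

If $\tau<\Lambda$, put $b_n=(\Lambda-\tau)a_n/\Delta_n$. As $\Delta_n\to1$, we have $b_n\to0$ and $\sum b_n=\infty$. For large $n$,
$$|\langle z_{n+1},v\rangle|\le(1-b_n)|\langle z_n,v\rangle|+\|e_n\|,$$
so $\langle z_n,v\rangle\to0$ by Lemma 1.

Hence $z_n\to PQ$. If $PQ\neq0$, then $w_n=\|w_n\|\,z_n/\|z_n\|$ tends to $\rho\,PQ/\|PQ\|$.

*Step 5. Proof of (b).*

We use induction on $l$. The case $l=1$ is Step 4 with $j=1$. Let $l\ge2$ and let the outcome lie in $\bigcap_{j\le l}{}^jE$. By induction, $X_n^k\to X^k\ne0$ with $BX^k=\lambda_kX^k$ for $k<l$. By Step 4, ${}^lX_n\to w\ne0$ with $T_lw=\Lambda_lw$. The first part of (5) then shows that $(X_n^l)$ is bounded.

Put $\xi=X^1\wedge\dots\wedge X^{l-1}$ and let $L$ be the orthogonal complement of $X^1,\dots,X^{l-1}$. As $B$ is self-adjoint, $BL\subset L$. Let $x$ be a cluster point of $(X_n^l)$. Since $(X_n^k)'M_{n-1}X_n^l=0$ for $k<l$ and $M_n\to G$, we have
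$$x\in L,\qquad \xi\wedge x=w .$$
In particular $\xi\ne0$ and $x\ne0$. For $y\in L$ we have $\|\xi\wedge y\|=\|\xi\|\,\|y\|$, so the map $y\mapsto\xi\wedge y$ is injective on $L$. The cluster point is therefore unique, and $X_n^l\to x$. Finally,
$$0=(T_l-\Lambda_lI)(\xi\wedge x)=\xi\wedge(Bx-\lambda_lx),$$
and the same injectivity gives $Bx=\lambda_lx$. ■

**Remark.** The proof also identifies the event. If $P_jQ^j=0$, then (7) gives $Pw_n=-\pi_n\sum_{m\ge n}Pe_m/\pi_{m+1}$. Since $(\pi_n)$ is non-decreasing, $\|Pw_n\|\le\sum_{m\ge n}\|e_m\|\to0$, whereas $\|w_n\|\to\rho>0$. So ${}^jX_n$ cannot converge to an eigenvector of $T_j$ for $\Lambda_j$. Consequently, up to a null set, $\bigcap_{j\le l}{}^jE$ is exactly the event on which $X_n^1,\dots,X_n^l$ converge to eigenvectors for $\lambda_1,\dots,\lambda_l$ respectively. Like the original theorem, Theorem 3 makes no assertion about the probability of this event.
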